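\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}

\title{\bf Almost global total energy shaping on the torus\\
for mechanical systems with a passive pivot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The energy that a total energy-shaping controller adds to a robot is usually not periodic in the joint angles, so the controller has to count revolutions. This work asks when the added energy can be periodic and still stabilise the target from almost every initial state. The systems considered evolve on a torus and have one unactuated angle, on which the mass matrix does not depend. It is assumed, as holds generically, that at most countably many equilibria have an uncontrollable linearisation. Every other equilibrium can then be stabilised in this way if the potential torque about the unactuated joint takes both signs on each orbit of the zero-momentum motions. For inverted equilibria under gravity, and closed-loop potentials with non-degenerate critical points, this condition is also necessary. The construction applies to every planar tree of links whose only passive joint is the ground pivot, at any linearly controllable equilibrium whose centre of mass is not at the pivot. An explicit controller is given for a benchmark acrobot.
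\end{abstract}

\section{INTRODUCTION}

Total energy shaping stabilises a mechanical system by giving the closed loop a new mass matrix and a new potential energy \cite{Ortega2002}. Ferguson \cite{Ferguson} has realised this form of Interconnection and Damping Assignment Passivity-Based Control (IDA-PBC) as a Control-by-Interconnection (CbI), in which the difference between the two energies is stored in a separate subsystem attached to the plant.

For the acrobot, that subsystem has an unusual feature. Its inverse mass is periodic in the joint angles, and one part of its potential is a first harmonic in the passive angle. The minimum, however, is assigned by a quadratic term $\frac12\kappa\Gamma(q)^2$, where $\Gamma$ grows by $2\pi$ with each turn about the pivot. The stored energy therefore depends on the history of the robot as well as on its posture. It is natural to ask whether this can be avoided: \emph{can the added energy be a function of the physical state, with the target as the only minimum of the total energy?} Such a controller would perform swing-up and balancing with one smooth law. Continuous feedback cannot achieve global stability on a torus \cite{Bhat}, so convergence from almost every state is the most that can be requested.

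In this work the question is studied for systems that rotate freely about one passive pivot. The answer depends on the motions with zero angular momentum, which are those a falling cat uses to turn over. These motions can either trap a second minimum or be used to remove it.

\noindent{\bf Notation.} $\T=\R/2\pi\mathbb{Z}$, and $e_n$ is the last standard basis vector of $\R^n$. Gradients are column vectors, and coordinate subscripts on $f$ and $v$ denote partial derivatives. Functions are $C^\infty$ unless stated otherwise. A function is Morse if its Hessian is invertible at every critical point. Countable sets may be finite or empty.

\section{BACKGROUND AND PROBLEM FORMULATION}

\subsection{Mechanical systems with a passive pivot}

Let $q=(r,\theta)\in\T^m\times\T$ and $p\in\R^n$, where $n=m+1\ge2$. The plant is
\begin{equation}\label{plant}
\dot q=\nabla_pH,\qquad \dot p=-\nabla_qH+Gu,\qquad
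H=\tfrac12p^\top M^{-1}(r)p+V(q),\qquad
G=\begin{bmatrix}I_m\\0\end{bmatrix}.
\end{equation}
The shape $r$ is actuated, and $M>0$ does not depend on the passive angle $\theta$. Write the last row of $M$ as $\mu(r)\begin{bmatrix}A(r)&1\end{bmatrix}$ and define
\begin{equation}
Z(r)=\begin{bmatrix}I_m\\-A(r)\end{bmatrix},\qquad f(q)=\mu(r)\,\partial_\theta V(q).
\end{equation}
Then $\mu>0$ and $MZ=G\bar M$, where $\bar M=Z^\top MZ>0$. Let
\begin{equation}
\cE=\{f=0\},\qquad \cN=\{f=0,\ Z^\top\nabla f=0\}.
\end{equation}
The set $\cE$ consists of the assignable equilibria. Linearising at one of them, with $\delta\psi=\delta\theta+A\,\delta r$, gives
$\mu^2\delta\ddot\psi=-f_\theta\,\delta\psi-(Z^\top\nabla f)^\top\delta r$, while the input assigns $\delta\ddot r$ freely. Hence $\cN$ is the set of equilibria with uncontrollable linearisation. It is defined by $n$ independent conditions on the 2-jet of $V$, so it is finite for generic $V$.

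\subsection{Zero-momentum motions}

The momentum $p_n$ vanishes along a curve exactly when $\dot\theta+A\dot r=0$. An \emph{orbit} is the set of configurations that can be joined to a given one by piecewise smooth curves of this kind. The net rotations produced by closed loops of shapes form the \emph{holonomy group}
\begin{equation}
\cH=\Big\{\oint A\,dr \bmod 2\pi\Big\}\subset\T .
\end{equation}
Each orbit meets each circle $\{r\}\times\T$ in a coset of $\cH$. If $\cH$ is infinite, every orbit is dense. If $\cH$ has finite order $k$, small loops show that the form $A\,dr$ is closed, and the orbits are the level sets of
\begin{equation}\label{psi}
\psi=\theta+\int_0^rA\,dr \pmod{2\pi/k}.
\end{equation}
The following condition is central to this work.
\begin{enumerate}[label=\textbf{(S)}]
\item On every orbit, $f$ takes both positive and negative values.
\end{enumerate}

\subsection{Total energy shaping}

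A \emph{design} consists of $M_d(q)=M_d^\top(q)>0$, $V_d(q)$, $J_2(q,p)=-J_2^\top(q,p)$ and $K_d=K_d^\top\ge0$, defined for $q\in\T^n$, such that some feedback transforms \eqref{plant} into
\begin{equation}\label{target}
\begin{bmatrix}\dot q\\\dot p\end{bmatrix}
=\begin{bmatrix}0&M^{-1}M_d\\-M_dM^{-1}&J_2-GK_dG^\top\end{bmatrix}
\begin{bmatrix}\nabla_qH_d\\\nabla_pH_d\end{bmatrix},\qquad
H_d=\tfrac12p^\top M_d^{-1}p+V_d .
\end{equation}
The added inverse mass of \cite{Ferguson} is $M_a^{-1}=M_d^{-1}-M^{-1}$. A design is called an \emph{almost global design for $q^\star$} if $V_d$ is Morse and $(q^\star,0)$ is locally exponentially stable and attracts Lebesgue almost every point of $\T^n\times\R^n$.

\subsection{Contributions}

Three results are obtained for the class \eqref{plant}.
\begin{enumerate}[label=\textbf{C.\arabic*}]
\item If $\cN$ is countable and (S) holds, every $q^\star\in\cE\setminus\cN$ has an almost global design (Proposition \ref{prop:main}).
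\item Two exact criteria follow, again for countable $\cN$. A mass matrix admits such designs for all potentials and all $q^\star\in\cE\setminus\cN$ if and only if $\cH$ is infinite (Corollary \ref{cor:all}). Under gravity, an inverted $q^\star\in\cE\setminus\cN$ admits one if and only if (S) holds (Corollary \ref{cor:gravity}).
\item For planar trees of links, no genericity assumption is needed. It suffices that $q^\star\in\cE\setminus\cN$ and that its centre of mass is not at the pivot (Corollary \ref{cor:tree}). For the acrobot of \cite{Ferguson}, an explicit design is given whose potential has four critical points.
\end{enumerate}

\subsection{Related works}

With one unactuated coordinate the local problem is well understood. Linear controllability implies exponential stabilisability by energy shaping \cite{Chang}, and explicit solutions of the matching equations are given in \cite{Acosta,Grillo}. The recent procedure of \cite{Wu} is set on a simply connected domain. The global Lyapunov result of \cite{Romero} requires a potential that is radially unbounded on $\R^n$.

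The closest designs are those for the inertia wheel pendulum in \cite{Ortega2002}, which swings up from almost all states, and for the acrobot in \cite{Mahindrakar}, whose domain of attraction reaches into the lower half plane. The second is reconstructed in \cite{Ferguson}. Both use potentials that are not periodic. Swing-up is more commonly achieved by switching \cite{SpongPraly}. Almost global tracking for the passive link of the pendubot is studied in \cite{Nayak}, which also mentions earlier almost global results for the acrobot. The novelty claimed here concerns periodic energy shaping and the criteria for its existence, not stabilisation by feedback of unrestricted form.

Several ideas are borrowed. Almost global stabilisation by a Morse function with one minimum is due, in the fully actuated case, to Koditschek \cite{Koditschek}. The variables $\psi,p_n$ appear in the normal forms of \cite{Olfati}, holonomy at zero momentum is described in \cite{Montgomery}, and momentum transformations were used to simplify matching in \cite{Viola}. The folded curve in Proposition \ref{prop:two} is an instance of the swallowtail from the theory of one-parameter families of functions \cite{Cerf}.

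\section{A SCALAR MATCHING CONDITION}

In this section the problem is reduced to the construction of one function. A function $V_d$ is called \emph{admissible} if
\begin{equation}\label{adm}
\partial_\theta V_d+w^\top Z^\top\nabla V_d=f
\end{equation}
for some smooth $w:\T^n\to\R^m$. The equation is affine in $w$, so local choices of $w$ can be combined by a partition of unity. A \emph{single well at $q^\star$} is an admissible Morse function that has $q^\star$ as its only local minimum and has no critical point in $\cN$.

\begin{proposition}\label{prop:stab}
Let $V_d$ be a single well at $q^\star$, let $K_d>0$, and define
\begin{equation}\label{Md}
W=\mu^{-1}(e_n+Zw),\qquad P=\begin{bmatrix}Z&W\end{bmatrix},\qquad M_d=MPP^\top M.
\end{equation}
There is a $J_2$, linear in $p$, for which these data form an almost global design for $q^\star$.
\end{proposition}

\begin{proof}
Since $e_n^\top MP=e_n^\top$ and $Z$ has rank $m$, the matrix $P$ is invertible. The new momentum $\nu=(\eta,\sigma)=(MP)^{-1}p$ has last component $\sigma=p_n$. By \eqref{plant} and \eqref{adm},
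\[
\dot q=P\nu,\qquad \dot\sigma=-\partial_\theta V=-W^\top\nabla V_d .
\]
The input enters $\dot\nu$ through $(MP)^{-1}G=G\bar M^{-1}$, so it assigns $\dot\eta$ freely. There is therefore a smooth feedback giving
\begin{equation}\label{cl}
\dot q=P\nu,\qquad \dot\nu=-P^\top\nabla V_d-GDG^\top\nu,\qquad D=\bar M^{-1}K_d\bar M^{-1}.
\end{equation}
This system is port-Hamiltonian with energy $H_d=\frac12|\nu|^2+V_d$. Returning to $p=MP\nu$ gives \eqref{target} with $J_2=\Delta M^{-1}M_d-M_dM^{-1}\Delta^\top$, where $\Delta=\partial(MP\nu)/\partial q$ at fixed $\nu$.

At a critical point of $V_d$, equation \eqref{adm} gives $f=0$. Differentiating $W^\top\nabla V_d=f/\mu$ there yields
\begin{equation}\label{key}
Z^\top\nabla^2V_d\,W=\mu^{-1}Z^\top\nabla f\neq0,
\end{equation}
because the point is not in $\cN$.

The function $H_d$ is proper and $\dot H_d=-\eta^\top D\eta$. The limit set of any trajectory is thus compact, connected and invariant, and on it $\eta=0$ and $Z^\top\nabla V_d=0$. Take a point of this set that maximises $\sigma^2$, and suppose that $\sigma\ne0$. Then $\dot\sigma=0$ at that point, so $\nabla V_d=0$ and
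\[
0=\tfrac{d}{dt}\big(Z^\top\nabla V_d\big)=\sigma Z^\top\nabla^2V_d\,W,
\]
contradicting \eqref{key}. Hence $\nu=0$ on the limit set, and every trajectory converges to one of the finitely many equilibria.

The linearisation at an equilibrium is $\ddot\xi+GDG^\top\dot\xi+Q\xi=0$, where $Q=P^\top\nabla^2V_d\,P$ is invertible. A non-zero imaginary eigenvalue would have a mode with $G^\top\xi=0$, which forces $G^\top Qe_n=0$ and contradicts \eqref{key}. All equilibria are therefore hyperbolic, and the minimum is exponentially stable. At any other equilibrium, the least eigenvalue of $\lambda^2I_n+\lambda GDG^\top+Q$ is negative at $\lambda=0$ and positive for large $\lambda$. The linearisation then has a positive eigenvalue, so the stable manifold has measure zero.
\end{proof}

\begin{remark}
The relation in \cite[Proposition 4]{Ferguson} can be solved for the skew-symmetric controller matrix $J$ in terms of $J_2$. These designs are thus realised by the CbI scheme of that work, with the initialisation required there. Multiplying $V_d$ by $\lambda>0$ and dividing $M_d,J_2,K_d$ by $\lambda$ leaves \eqref{target} unchanged. By compactness, a large $\lambda$ makes $M_a^{-1}$ positive everywhere. The added potential is bounded, so the control subsystem can always be taken to be passive.
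\end{remark}

\section{CONSTRUCTION OF THE CLOSED-LOOP POTENTIAL}

\subsection{Two degrees of freedom}

Throughout this subsection $m=1$, the set $\cN$ is countable, (S) holds and $q^\star\in\cE\setminus\cN$. Translate $q^\star$ to the origin and use the coordinates $(\psi,r)$, with $\psi=\theta+\int_0^rA\,dr$, on the covering plane. The torus is the quotient by the lattice generated by $(2\pi,0)$ and $(2\pi\rho,2\pi)$, where $\rho$ is the mean of $A$. The orbits lift to the lines $\psi=\text{const}$, which will be called \emph{leaves}. A function $v$ is admissible exactly when
\begin{equation}\label{adm2}
v_\psi-f\ \text{ is a smooth multiple of }\ v_r .
\end{equation}
After reversing $r$ if necessary, $f_r(0,0)<0$.

Condition \eqref{adm2} only constrains $v$ at its valleys and ridges, where $v_r=0$. Along these curves it requires $dv=f\,d\psi$. A valley therefore acquires a minimum whenever $f$ changes from negative to positive along it. The construction first avoids such changes by allowing the valley to jump. Each jump is then replaced by a fold, in such a way that all new critical points lie on a ridge.

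Let $\lambda_1=(L,b)$ and $\lambda_2$ be a lattice basis with $L>0$ and $\det(\lambda_1,\lambda_2)=4\pi^2$. A \emph{section} is a function with $X(\psi+L)=X(\psi)+b$. Its translate by $\lambda_2$ is denoted by $\hat X$, and $f^X(\psi):=f(\psi,X(\psi))$. Two operations are used repeatedly.
\begin{itemize}
\item \emph{Correction.} Suppose that $ff_r\ne0$ along a section over a fixed interval. Adding a small multiple of a non-negative bump supported there changes $\int_0^Lf^X d\psi$ with non-zero derivative and creates no zeros of $f^X$. Any sufficiently small error in this integral can thus be removed.
\item \emph{General position.} Call a smooth graph $X$ \emph{generic} if it avoids $\cN$ and the zeros of $f^X$ are simple. Then $X+c$ is generic for almost every constant $c$. This follows from countability of $\cN$ and Sard's theorem for $r-X(\psi)$ on the curve $\cE\setminus\cN$.
\end{itemize}

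\begin{lemma}\label{lem:valley}
For a suitable basis there is a piecewise smooth section $X$, smooth near $0$, with $X(0)=0$ and finitely many jumps per period, such that:
\begin{enumerate}[(a)]
\item $(f^X)'(0)>0$, and $f^X(\psi^\pm)\neq0$ for $0<\psi<L$;
\item at each jump $X(\psi^-)<X(\psi^+)$, $f^X(\psi^-)>f^X(\psi^+)$, and $f_r<0$ at both end points;
\item $\int_0^Lf^Xd\psi=0$;
\item $X(\psi^+)<\hat X(\psi^-)$ for all $\psi$, and $f(\psi,\cdot)$ takes both signs between these values whenever $X$ and $\hat X$ are continuous at $\psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\kappa>0$ with $f_\psi-\kappa f_r>0$ at the origin. Near $0$ the section will be $X=-\kappa\psi$.

\emph{Irrational $\rho$.} The continued fraction convergents $k_j/l_j$ of $\rho$ satisfy $0<l_j\rho-k_j<1/l_{j+1}$ for every second $j$, and $l_{j+1}-l_j\to\infty$. For a large such $j$ take $(L,b)=2\pi(l_j\rho-k_j,\ l_j)$. On $[-L,L]$ the function $f(\psi,-\kappa\psi)$ is then increasing, and $f_r(\psi,-\kappa\psi)<0$. Choose $c\in(0,L)$ such that $f(\psi,-\kappa\psi)$ has zero integral over $(c-L,c)$. Set $X=-\kappa\psi$ on this interval and extend it as a section. There is one jump per period, of size $b+\kappa L$, and (a)--(c) hold.

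The periodic function $X-b\psi/L$ has oscillation $b+\kappa L$, and translation by $\lambda_2$ increases $r-b\psi/L$ by $4\pi^2/L$. Hence
\[
\hat X(\psi^-)-X(\psi^+)\ \ge\ 4\pi^2/L-b-\kappa L\ >\ 2\pi(l_{j+1}-l_j)-\kappa L\ \longrightarrow\ \infty .
\]
An irrational linear flow is minimal, so every sufficiently long leaf segment meets both open sets $\{f>0\}$ and $\{f<0\}$. This proves (d).

\emph{Rational $\rho$.} Take $\lambda_2=(0,d)$ and work modulo $d$ in $r$, so that the leaves are circles. By (S), the components of $\{f\ne0\}$ on a leaf are arcs at whose ends $f$ vanishes. Each contains points with $f_r<0$ and arbitrarily small $|f|$. Consequently, given two components $U,U'$, there are points
\begin{equation}\label{ends}
a\in U,\quad a'\in U'\quad\text{with}\quad f(a)>f(a'),\quad f_r(a)<0,\quad f_r(a')<0,
\end{equation}
unless $f$ is negative on $U$ and positive on $U'$.

Start with $-\kappa\psi$ on a short interval $[0,\delta]$. By (S) and compactness it can be continued to $[0,L]$ by a step function along which $f>0$, including at the ends of the steps. At each break, bend the two adjacent pieces within $\{f>0\}$ so that they end at points satisfying \eqref{ends}. This is possible on arbitrarily short intervals. Call the result $X_+$. In the same way construct $X_-$ on $[0,L]$, with $f<0$ before $L$, ending in the lattice translate of $-\kappa\psi$.

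Choose $c\in(0,L)$ with $\int_0^cf^{X_+}+\int_c^Lf^{X_-}=0$, and switch from $X_+$ to $X_-$ at $c$. Bend once more so that this jump satisfies \eqref{ends}. The error in (c) can be made arbitrarily small, and is removed by a correction on a fixed interval just to the right of $0$. Finally, lift the pieces so that each jump has size in $(0,d)$. This determines $b$ within its class modulo $d$. Since $\hat X=X+d$, property (d) follows from (S).
\end{proof}

A ridge is now placed between consecutive copies of the valley.

\begin{lemma}\label{lem:ridge}
There is a smooth generic section $R$ with $X(\psi^+)<R(\psi)<\hat X(\psi^-)$ and $\int_0^Lf^Rd\psi=0$.
\end{lemma}

\begin{proof}
The inequalities define an open region that meets each leaf in a non-empty interval. Its smooth sections form a non-empty convex set. By (d), outside arbitrarily short intervals about the jumps there is a step function in this region along which $f>0$. Keeping one step fixed and joining the steps over very short intervals gives a smooth section $R_+$ with $\int f^{R_+}>0$. Similarly there is $R_-$ with $\int f^{R_-}<0$.

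By (d), the region contains a box on which $ff_r\neq0$. Modify $R_\pm$ on a short interval, preserving the signs of the integrals, so that they share a segment in this box. A convex combination then has zero integral and contains the same segment. Add a small constant to make it generic, and apply a correction in the box.
\end{proof}

\begin{proposition}\label{prop:two}
If $m=1$, $\cN$ is countable and (S) holds, there is a single well at every $q^\star\in\cE\setminus\cN$.
\end{proposition}

\begin{proof}
Let $\check R$ be the translate of $R$ by $-\lambda_2$. The annulus
$\cA=\{\check R(\psi)\le r\le R(\psi)\}/\mathbb{Z}\lambda_1$
becomes the torus when its two boundary curves are identified. Its interior contains the graph of $X$ and the segments spanning the jumps.

\emph{Step 1: folding the jumps.} Consider a jump at $\psi_0$ from $a$ to $a'$. Let $B,B'$ be the closed squares of half-width $\delta$ centred at its end points. By (a) and (b), there are $\delta,\beta>0$ such that $f\ne0$ and $f_r\le-\beta$ on both squares, $\min_Bf>\max_{B'}f$, and the rectangle spanned by the squares lies in the interior of $\cA$. Fix $t_0\in(0,\frac12)$ with
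\begin{equation}\label{t0}
4t_0\max|f|<\beta\delta/5 .
\end{equation}
For small $\epsilon>0$ put $\psi=\psi_0+\epsilon t$, and define on $[-1,1]$
\begin{equation}
r_1=a-\tfrac\delta2\sqrt{1-t},\qquad
r_2=\begin{cases}a+\frac\delta2\sqrt{1-t},&t\ge t_0,\\[2pt] a'-\frac\delta2\sqrt{1+t},&t\le-t_0,\end{cases}\qquad
r_3=a'+\tfrac\delta2\sqrt{1+t}.
\end{equation}
Complete $r_2$ smoothly on $[-t_0,t_0]$ with values in $(a,a')$. It can be made generic by a small shift that is cut off near $\pm t_0$, where $f\neq0$. Join $r_1$ to $X$ over $[-2,-1]$ inside $B$, and join $r_3$ to $X$ over $[1,2]$ inside $B'$.

Doing this at every jump produces a smooth embedded closed curve $\Sigma$. It is transverse to the leaves except at the \emph{folds}, where $r_1=r_2$ or $r_2=r_3$. By (c), $\oint_\Sigma f\,d\psi=O(\epsilon)$, and a correction just to the right of $\psi=0$ makes this integral zero. There is then a smooth function $h$ on $\Sigma$ with $dh=f\,d\psi$.

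Let $h_i(t),f_i(t)$ be the values of $h,f$ on the branch $r_i$. Then
\begin{equation}
h_2-h_1=\epsilon\int_t^1(f_1-f_2)\,dt',\qquad h_2-h_3=\epsilon\int_{-1}^t(f_2-f_3)\,dt'.
\end{equation}
Both integrands are positive for $t_0\le|t'|<1$, either because $f_r<0$ within a square or because $\min_Bf>\max_{B'}f$. The interval $[\frac12,1]$ contributes at least $\beta\delta\int_{1/2}^1\sqrt{1-t}\,dt>\beta\delta/5$ to the first integral, and the same bound holds for $[-1,-\frac12]$ in the second. By \eqref{t0}, this exceeds any negative contribution from $[-t_0,t_0]$. Hence
\begin{equation}\label{order}
h_2>h_1\ \text{ on }[-1,1),\qquad h_2>h_3\ \text{ on }(-1,1].
\end{equation}
By Lemma \ref{lem:ridge}, $h$ can also be defined on $R$ with $dh=f\,d\psi$. Choose its additive constant so that $\min_Rh>\max_\Sigma h$.

\emph{Step 2: interpolation.} Let $e$ be a function on the torus with regular zero set $\Sigma\cup R$, negative between $\check R$ and $\Sigma$ and positive between $\Sigma$ and $R$. We construct $v$ such that
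\begin{equation}\label{good}
v=h\ \text{ on }\Sigma\cup R,\qquad v_r\ \text{ is a smooth positive multiple of } e .
\end{equation}
Near a point at which the curve is a smooth graph $r=\xi(\psi)$, a solution is
\begin{equation}\label{model}
v=h(\psi)\pm(r-\xi(\psi))^2,
\end{equation}
with the minus sign on $R$ and on the middle branches $r_2$, and the plus sign elsewhere. Near a fold the curve is a parabola $\psi=\Psi(r)$, and we take
\[
v=h(r)+\int_{\Psi(r)}^\psi f(s,r)\,ds,\qquad\text{so that}\qquad v_r=\int_{\Psi(r)}^\psi f_r(s,r)\,ds .
\]
Here $h'=f\Psi'$ has been used. The derivative $v_r$ is a smooth negative multiple of $\psi-\Psi(r)$. It is therefore positive between $r_1$ and $r_2$ and negative between $r_2$ and $r_3$, as \eqref{good} requires.

Now fix a leaf $\psi=\bar\psi$ of $\cA$. It meets $\check R\cup\Sigma\cup R$ in finitely many points, with local solutions $v^k$. By \eqref{order} and the choice of $h$ on $R$, the change of $h$ between consecutive points has the sign that $e$ has between them. There is thus a function $v^0(r)$ that agrees with $v^k(\bar\psi,\cdot)$ near each point and whose derivative has the sign of $e$ elsewhere. Let $\chi_k(r)$ be cut-offs, equal to one near these points and supported where the agreement holds. Then
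\[
v^0(r)+\sum_k\chi_k(r)\big[v^k(\psi,r)-v^k(\bar\psi,r)\big]
\]
satisfies \eqref{good} on a strip about the leaf. Combine finitely many such strips using a partition of unity in $\psi$ alone, which preserves \eqref{good}. Near both boundary curves the result is the model \eqref{model} for $R$, so it is smooth on the torus.

\emph{Step 3: verification.} Along $\Sigma\cup R$ we have $v_\psi\,d\psi=dv=f\,d\psi$. Hence $v_\psi=f$ on this set, including at the folds by continuity. It follows that $v_\psi-f$ is a smooth multiple of $e$, and so of $v_r$, which is \eqref{adm2}.

The critical points of $v$ are the zeros of $f$ on $\Sigma\cup R$. Apart from $q^\star$, they lie on $R$ or in the interior of a middle branch, and none belongs to $\cN$. In the coordinates $(\psi,r-\xi(\psi))$ the Hessian is $\operatorname{diag}\big((f^\xi)',v_{rr}\big)$. Both entries are positive at $q^\star$. At every other critical point the first is non-zero and the second is negative.
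\end{proof}

\subsection{Arbitrary number of actuated joints}

Let $m\ge2$ and $q^\star=(r^\star,\theta^\star)\in\cE\setminus\cN$. For an embedded loop $\gamma:\T\to\T^m$ with $\gamma(0)=r^\star$, imposing $r=\gamma(s)$ gives a \emph{restricted system} of the form \eqref{plant} in $(s,\theta)$. Its set of uncontrollable equilibria is
\[
\cN_\gamma=\{(s,\theta):\ f=0,\ \gamma'(s)^\top Z^\top\nabla f=0\}.
\]
A shape $r$ is called \emph{regular} if $V(r,\cdot)$ is Morse and $\{r\}\times\T$ avoids $\cN$. The regular shapes form an open set.

\begin{lemma}\label{lem:extend}
Suppose that the restricted system has a single well $v$ at $(0,\theta^\star)$, and that each component of $\T^m\setminus\gamma$ contains a regular shape. Then \eqref{plant} has a single well at $q^\star$.
\end{lemma}

\begin{proof}
As $\T^m$ is orientable, the loop has tubular coordinates $(s,z)$ with $z\in\R^{m-1}$. We use the following fact \cite[Theorems 2.5 and 8.1]{Milnor}: a compact manifold, each component of which has non-empty boundary, carries a Morse function that is constant, minimal and regular on the boundary and has no interior local minimum. Applied to the complement of a tube, it gives $F:\T^m\to\R$ that equals $|z|^2$ near $\gamma$ and whose other critical points $r^j$ are non-degenerate and are not minima. After composing with a diffeomorphism supported away from $\gamma$, all $r^j$ are regular shapes.

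Write $A\,dr=A_s\,ds+A_z\,dz$. Choose a function $\tilde V$ on $\T^n$ that equals $v\big(s,\theta+A_z(s,0)z\big)$ for small $z$ and equals $\mu V$ for $r$ near each $r^j$. We claim that $V_d=\tilde V+\kappa F$ is a single well for large $\kappa$.

Near the loop, the zero-momentum directions are $Z_s=\partial_s-A_s\partial_\theta$ and $Z_z=\nabla_z-A_z^\top\partial_\theta$. Since $Z_z\tilde V$ vanishes at $z=0$,
\[
Z_zV_d=(2\kappa I+\Theta(q))z,
\]
where $\Theta$ is smooth and independent of $\kappa$. Let $w(s,\theta)$ be the coefficient in \eqref{adm} for $v$. The function $f-\partial_\theta V_d-wZ_sV_d$ vanishes at $z=0$. It is therefore a smooth combination of the entries of $z$, and for large $\kappa$ of those of $Z_zV_d$. This proves admissibility on a fixed tube. The critical points in the tube are those of $v$, and they avoid $\cN$. At each of them the Hessian is the direct sum of $\nabla^2v$ and a positive block in the directions $Z_z$.

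Near $\{r^j\}\times\T$, equation \eqref{adm} holds with $w=0$. The critical points are the zeros of the map $\big(\nabla F+\kappa^{-1}\nabla_r(\mu V),\,f\big)$, which tends in $C^1$ to $(\nabla F,f)$. The zeros of the limit are non-degenerate and avoid the closed set $\cN$, so the same holds for large $\kappa$. None is a minimum, because $\nabla_r^2V_d=\kappa\nabla^2F+O(1)$.

On the remaining compact set, $Z^\top\nabla V_d=\kappa\nabla F+O(1)\ne0$. There are no critical points, and \eqref{adm} can be solved for $w$.
\end{proof}

\begin{lemma}\label{lem:loop}
If $\cN$ is countable and (S) holds, $\gamma$ can be chosen so that the restricted system satisfies (S), the set $\cN_\gamma$ is countable and $(0,\theta^\star)\notin\cN_\gamma$.
\end{lemma}

\begin{proof}
Given any embedded loop with $\gamma(0)=r^\star$, consider
\[
\gamma_{a,b}(s)=\gamma(s)+a\sin s+b(1-\cos s)
\]
for small $a,b\in\R^m$. For $s\neq0$, the map $(a,b)\mapsto(\gamma_{a,b}(s),\gamma'_{a,b}(s))$ is a local diffeomorphism. The set
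$\{(r,\xi,\theta):(r,\theta)\in\cE\setminus\cN,\ \xi^\top Z^\top\nabla f=0\}$
is a submanifold of codimension two. By parametric transversality, for almost all $(a,b)$ its preimage under $(s,\theta)\mapsto(\gamma_{a,b},\gamma_{a,b}',\theta)$ is discrete in $\{s\ne0\}$. Since $m\geq2$, almost all of these loops also avoid the projection of $\cN$ for $s\ne0$.

At $s=0$, the function $(a,\theta)\mapsto(\gamma'(0)+a)^\top Z^\top\nabla f(r^\star,\theta)$ is a submersion wherever $Z^\top\nabla f\ne0$. For almost all $a$, its zeros in that set are isolated in $\theta$ and differ from $\theta^\star$. The last two claims thus hold for almost all $(a,b)$.

It remains to arrange (S). The function $f$ changes sign near $q^\star$ on the restricted torus, so it suffices that $\frac1{2\pi}\oint_\gamma A\,dr$ be irrational. There are three cases.

If $A\,dr$ is not closed, take $\gamma$ through a point other than $r^\star$ at which $d(A\,dr)(\gamma',\cdot)\ne0$. A variation supported near that point changes $\oint A\,dr$ with non-zero derivative. Include its amplitude as a further parameter. By Fubini's theorem, almost all small parameters meet every requirement.

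If $A\,dr$ is closed and $\cH$ is infinite, the integral is irrational for one of the coordinate circles through $r^\star$, and is unchanged by perturbation.

Finally, let $\cH$ have order $k$. The holonomy of the class $x\in\mathbb{Z}^m$ is $2\pi\,l^\top x/k$ for a non-zero integer vector $l$ with $\gcd(l)$ prime to $k$. A solution of $l^\top x=\gcd(l)$ is primitive, and its holonomy generates $\cH$. For loops in this class, the restricted orbits are the intersections of the full orbits with the restricted torus. By (S) and compactness of the range of \eqref{psi}, there are finitely many open sets of shapes such that the restricted system satisfies (S) whenever the loop visits all of them. A primitive class contains an embedded loop, and an isotopy carries it through $r^\star$ and these sets. Small perturbations still visit them.
\end{proof}

The main result can now be stated.

\begin{proposition}\label{prop:main}
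Consider the system \eqref{plant} with any $m\ge1$. If $\cN$ is countable and (S) holds, every $q^\star\in\cE\setminus\cN$ has an almost global design.
\end{proposition}

\begin{proof}
For $m=1$, a single well is given by Proposition \ref{prop:two}. For $m\ge2$, Sard's theorem for the projection $\cE\setminus\cN\to\T^m$ and countability of $\cN$ show that regular shapes are dense. A single well is then obtained from Lemma \ref{lem:loop}, Proposition \ref{prop:two} and Lemma \ref{lem:extend}. Proposition \ref{prop:stab} completes the proof.
\end{proof}

\section{NECESSARY CONDITIONS}

The following obstruction holds for every choice of $M_d$, $J_2$ and $K_d$, including those not of the form \eqref{Md}.

\begin{proposition}\label{prop:trap}
Let $\cH$ be finite and let $\mathcal K=\{\psi_1\le\psi\le\psi_2\}$ be a band between two distinct orbits, with $\psi$ as in \eqref{psi}. Suppose that $f\le0$ on $\{\psi=\psi_1\}$ and $f\ge0$ on $\{\psi=\psi_2\}$. Then no $q^\star\notin\mathcal K$ has an almost global design. If both inequalities for $f$ are strict, this remains true when $V_d$ is not required to be Morse.
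\end{proposition}

\begin{proof}
Let $Y=M^{-1}M_de_n$. Comparing the last rows of \eqref{plant} and \eqref{target} at $p=0$ gives $Y^\top\nabla V_d=f/\mu$. Moreover,
\[
d\psi(Y)=\mu^{-1}e_n^\top MY=\mu^{-1}e_n^\top M_de_n>0 .
\]
Thus $Y$ points into $\mathcal K$ at $\psi_1$, and $-Y$ does so at $\psi_2$. In both cases the derivative of $V_d$ in this inward direction is non-positive.

Let $\bar q$ minimise $V_d$ on $\mathcal K$. If $\bar q$ is on the boundary, this inward derivative and all tangential derivatives vanish. Then $\bar q$ is critical, and its Hessian is non-negative on a half-space, hence everywhere. For Morse $V_d$, the point $\bar q$ is therefore a strict local minimum on $\T^n$, whether or not it lies on the boundary. As $\dot H_d\le0$, an open set of trajectories remains near $(\bar q,0)$.

If the inequalities are strict, then $\min_{\mathcal K}V_d<\min_{\partial\mathcal K}V_d$ for any design. The non-empty open set $\{q\in\operatorname{int}\mathcal K,\ H_d<\min_{\partial\mathcal K}V_d\}$ is then forward invariant.
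\end{proof}

\begin{corollary}\label{cor:all}
For a given mass matrix $M(r)$, the following are equivalent:
\begin{enumerate}[(i)]
\item $\cH$ is infinite;
\item for every $V$ with countable $\cN$, every $q^\star\in\cE\setminus\cN$ has an almost global design.
\end{enumerate}
\end{corollary}

\begin{proof}
If $\cN$ is countable then $f\not\equiv0$. Since $f$ has zero mean in $\theta$, it takes both signs. Under (i) the orbits are dense, so (S) holds and Proposition \ref{prop:main} applies.

If $\cH$ has order $k$, take $V=\cos\big(k\psi+\epsilon\sum_i\sin r_i\big)$ with $0<m\epsilon<\pi/2$. Points of $\cN$ have $\cos r_i=0$ for all $i$, so $\cN$ is finite and the origin lies in $\cE\setminus\cN$. Proposition \ref{prop:trap} applies, with strict inequalities, to the band $\pi/2\le k\psi\le3\pi/2$.
\end{proof}

For a mechanism in a vertical plane, the potential has the form
\begin{equation}\label{grav}
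V=V_0(r)+\operatorname{Re}\big(C(r)e^{i\theta}\big),
\end{equation}
where the complex function $C$ is proportional to the position of the centre of mass at $\theta=0$. An equilibrium is \emph{inverted} if $\partial_\theta^2V<0$ there.

\begin{corollary}\label{cor:gravity}
Let $V$ have the form \eqref{grav} and let $\cN$ be countable. Then (S) holds whenever $\cH\ne\{0\}$. An inverted equilibrium $q^\star\notin\cN$ has an almost global design if and only if (S) holds.
\end{corollary}

\begin{proof}
Infinite $\cH$ was treated above. If $\cH$ is finite and non-trivial, the first harmonic $f(r,\cdot)$ sums to zero over each coset of $\cH$. An orbit on which $f$ does not take both signs would then lie in $\cE$, and hence in $\cN$, contradicting countability.

Sufficiency is Proposition \ref{prop:main}. Suppose that (S) fails, so that $\cH=\{0\}$. Since $f(r,\theta+\pi)=-f(r,\theta)$, there is $\psi_1$ with $f\le0$ on $\{\psi=\psi_1\}$ and $f\ge0$ on $\{\psi=\psi_1+\pi\}$. The function $f(r^\star,\theta)$ is a negative multiple of $\sin(\theta-\theta^\star)$, so $\psi_1-\psi(q^\star)\in[0,\pi]$. The end points are excluded, because $f$ changes sign on the orbits through $q^\star$ and $(r^\star,\theta^\star+\pi)$. Thus $q^\star$ lies outside the band $\psi_1\le\psi\le\psi_1+\pi$, and Proposition \ref{prop:trap} applies.
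\end{proof}

\begin{remark}
Both outcomes occur when $\cH$ is trivial. For $M=I_2$ and $V=\cos(\theta+\epsilon\sin r)$ with $\epsilon>0$, the origin is always inverted and linearly controllable. By Corollary \ref{cor:gravity}, it has an almost global design exactly when $\epsilon>\pi/2$.
\end{remark}

\section{Example applications}

\subsection{Planar trees of links}

Consider a tree of $n\ge2$ rigid links in a vertical plane, with revolute joints that can turn fully and with $M>0$. One link is attached to the ground by a passive pivot, all other joints are actuated, and the potential is gravitational. The acrobot and the inertia wheel pendulum belong to this class.

\begin{corollary}\label{cor:tree}
For any such tree, every linearly controllable equilibrium whose centre of mass is not at the pivot has an almost global design.
\end{corollary}

\begin{proof}
Choose a joint for which the corresponding entry of $Z^\top\nabla f(q^\star)$ is non-zero. Let $\gamma$ turn this joint once while the others remain locked. The restricted system consists of two rigid bodies. After a shift of $s$,
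\begin{equation}\label{twobody}
\mu=c_1+c_2+2c_3\cos s,\qquad \mu A=c_2+c_3\cos s,\qquad C=C_0+C_1e^{is},
\end{equation}
and positivity of the mass matrix gives $c_1c_2>c_3^2$. Since $A=\frac12+\frac{c_2-c_1}{2\mu}$, its mean is
\[
\rho=\frac12+\frac{c_2-c_1}{2\sqrt{(c_1+c_2)^2-4c_3^2}}\in(0,1).
\]
The restricted holonomy group is therefore non-trivial.

At a point of $\cN_\gamma$, both $Ce^{i\theta}$ and $(C'-iAC)e^{i\theta}$ are real, so $\operatorname{Im}\big(\bar C(C'-iAC)\big)=0$. This analytic function of $s$ is non-zero at the target and hence has finitely many zeros. Each contributes at most two points to $\cN_\gamma$, since $C$ and $C'$ do not vanish together. Thus $\cN_\gamma$ is finite, and the restricted system satisfies (S) by Corollary \ref{cor:gravity}. Proposition \ref{prop:two} provides a single well for it.

The shape $r^\star$ is regular, because $C(r^\star)\ne0$ and $f(r,\theta+\pi)=-f(r,\theta)$. For $m\ge2$, the complement of the coordinate circle $\gamma$ is connected and contains the regular shapes near $r^\star$ that are off the loop, so Lemma \ref{lem:extend} applies. The claim follows from Proposition \ref{prop:stab}.
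\end{proof}

\subsection{Acrobot example}

The acrobot of \cite{Ferguson} is described by \eqref{twobody} with $s=r=q_1$, $\theta=q_2$ and $C=g(c_4+c_5e^{ir})$. Its parameters are $c_1=2.3333$, $c_2=5.3333$, $c_3=2$, $c_4=3$, $c_5=2$ and $g=9.8$. For these values no folds are needed.

Write $c_4+c_5e^{ir}=\ell(r)e^{i\beta(r)}$ with $\ell>0$ and $\beta$ odd and periodic, which is possible as $c_4>c_5$. In terms of the angle $\vartheta=\theta+\beta(r)$ of the centre of mass,
\[
f=-g\mu\ell\sin\vartheta,\qquad Z=\partial_r-a(r)\partial_\vartheta,\qquad
a=A-\beta'=\frac{c_2-c_1}{2\mu}+\frac{c_4^2-c_5^2}{2\ell^2}.
\]
Both $\mu$ and $\ell$ are largest at $r=0$, so $a\ge a(0)>0.228>\frac15$. In particular, $\cN$ is empty. With $w=(a-\frac15)^{-1}$, equation \eqref{adm} becomes
\begin{equation}\label{acroPDE}
\big(\partial_r-\tfrac15\partial_\vartheta\big)V_d=-\alpha(r)\sin\vartheta,\qquad \alpha=g\mu\ell\,\big(a-\tfrac15\big)>0 .
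\end{equation}
Expand the even analytic function $\alpha$ as $\sum_{k\ge0}\alpha_k\cos kr$ and define
\begin{equation}\label{acroVd}
U(r)=\sum_{k\ge0}\frac{5\alpha_k}{25k^2-1}\cos kr,\qquad
V_d=U\cos\vartheta+5U'\sin\vartheta+\kappa\big[1-\cos(r+5\vartheta)\big].
\end{equation}
Since $5U''+U/5=-\alpha$, this periodic function solves \eqref{acroPDE}. Its last term plays the role of the quadratic free term in \cite{Ferguson}.

The critical points are given by $\sin\vartheta=0$ and $U'+\kappa\sin r=0$. As $U'$ vanishes at $0$ and $\pi$, we have $|U'|\le\frac\pi2\max|U''|\,|\sin r|$. For
\begin{equation}
\kappa>\tfrac\pi2\max|U''|
\end{equation}
the critical points are therefore the four points $(r,\vartheta)\in\{0,\pi\}^2$. In the frame $(\partial_r-\frac15\partial_\vartheta,\ \partial_r)$ the Hessian at these points is
\[
\cos\vartheta\cdot\operatorname{diag}\big(\alpha/5,\ U''+\kappa\cos r\big).
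\]
The upright posture is the minimum, the hanging posture is the maximum, and the two folded postures are saddles. No Morse function on $\T^2$ has fewer critical points.

By Proposition \ref{prop:stab}, the feedback defined by \eqref{cl} and \eqref{acroVd} swings up and balances the acrobot from almost every state, for every $K_d>0$. The added inverse mass depends on $q_1$ only, as in \cite{Ferguson}. It is obtained from \eqref{Md}, and is not claimed to solve the sufficient ODE conditions used in that work.

\section{CONCLUSIONS AND FUTURE WORKS}

For systems with one passive pivot and countably many uncontrollable equilibria, condition (S) has been shown to yield periodic energy-shaping controllers that stabilise any linearly controllable equilibrium almost globally. For inverted equilibria under gravity, it is also necessary among designs with a Morse potential. Several questions remain open:
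\begin{itemize}
\item The general construction gives no bound on the control effort, and its well may be long and narrow. It would be useful to determine the least number of critical points that a given plant requires.
\item When the mass matrix depends on the passive angle, as for the pendubot, the kinetic energy matching equation is no longer solved by \eqref{Md}. That case is not covered here.
\item For finite $\cH$ and potentials other than \eqref{grav}, there is a gap between Propositions \ref{prop:main} and \ref{prop:trap}. It is also not known whether degenerate critical points can help when the inequalities of Proposition \ref{prop:trap} are not strict.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{Ortega2002} R. Ortega, M. W. Spong, F. G\'omez-Estern and G. Blankenstein, ``Stabilization of a class of underactuated mechanical systems via interconnection and damping assignment,'' \emph{IEEE Trans. Autom. Control}, vol. 47, no. 8, 2002.

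\bibitem{Ferguson} J. Ferguson, ``Total energy-shaping control for mechanical systems via Control-by-Interconnection,'' arXiv:2301.03746, 2023.

\bibitem{Bhat} S. P. Bhat and D. S. Bernstein, ``A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon,'' \emph{Syst. Control Lett.}, vol. 39, no. 1, 2000.

\bibitem{Chang} D. E. Chang, ``On the method of interconnection and damping assignment passivity-based control for the stabilization of mechanical systems,'' arXiv:1301.4285, 2013.

\bibitem{Acosta} J. \'A. Acosta, R. Ortega, A. Astolfi and A. D. Mahindrakar, ``Interconnection and damping assignment passivity-based control of mechanical systems with underactuation degree one,'' \emph{IEEE Trans. Autom. Control}, vol. 50, no. 12, 2005.

\bibitem{Grillo} S. D. Grillo, L. M. Salomone and M. Zuccalli, ``Explicit solutions of the kinetic and potential matching conditions of the energy shaping method,'' arXiv:1810.00620, 2018.

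\bibitem{Wu} C. Wu, W. Liu, M. Zhang, J. Hu and R. Ortega, ``On IDA-PBC with maximum energy shapeability,'' arXiv:2601.01385, 2026.

\bibitem{Romero} J. G. Romero, A. Donaire and R. Ortega, ``Global stabilisation of underactuated mechanical systems via PID passivity-based control,'' arXiv:1610.06999, 2016.

\bibitem{Mahindrakar} A. D. Mahindrakar, A. Astolfi, R. Ortega and G. Viola, ``Further constructive results on interconnection and damping assignment control of mechanical systems: the Acrobot example,'' \emph{Int. J. Robust Nonlinear Control}, vol. 16, no. 14, 2006.

\bibitem{SpongPraly} M. W. Spong and L. Praly, ``Control of underactuated mechanical systems using switching and saturation,'' in \emph{Control Using Logic-Based Switching}, Springer, 1997.

\bibitem{Nayak} A. Nayak and R. N. Banavar, ``Almost-global tracking of the unactuated joint in a pendubot,'' arXiv:1710.10379, 2017.

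\bibitem{Koditschek} D. E. Koditschek, ``The application of total energy as a Lyapunov function for mechanical control systems,'' \emph{Contemp. Math.}, vol. 97, 1989.

\bibitem{Olfati} R. Olfati-Saber, ``Normal forms for underactuated mechanical systems with symmetry,'' \emph{IEEE Trans. Autom. Control}, vol. 47, no. 2, 2002.

\bibitem{Montgomery} R. Montgomery, ``Gauge theory of the falling cat,'' \emph{Fields Inst. Commun.}, vol. 1, 1993.

\bibitem{Viola} G. Viola, R. Ortega, R. Banavar, J. \'A. Acosta and A. Astolfi, ``Total energy shaping control of mechanical systems: simplifying the matching equations via coordinate changes,'' \emph{IEEE Trans. Autom. Control}, vol. 52, no. 6, 2007.

\bibitem{Cerf} J. Cerf, ``La stratification naturelle des espaces de fonctions diff\'erentiables r\'eelles et le th\'eor\`eme de la pseudo-isotopie,'' \emph{Publ. Math. IH\'ES}, vol. 39, 1970.

\bibitem{Milnor} J. Milnor, \emph{Lectures on the h-Cobordism Theorem}. Princeton University Press, 1965.

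\end{thebibliography}
\end{document}
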